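# Sharp limits on anchor selection for out-of-sample extensions of the adjacency spectral embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph on $N$ vertices that is too large to embed directly can be handled by embedding the subgraph on $n$ anchor vertices and placing the others by an out-of-sample extension. Levin, Roosta, Tang, Mahoney and Priebe asked how the anchors should be chosen. We answer this question for dense random dot product graphs, with error measured uniformly over the vertices. The best anchor set has error $(\sigma+o(1))\sqrt{2\log(N/n)/n}$, where $\sigma$ is the value of an explicit design problem. When the latent positions have a density, we prove the lower bound for every extension and for all anchor sets at once, and the maximum-likelihood extension attains it. It follows that order $N\log\log N/\log N$ anchors are necessary and sufficient to match the uniform error rate of the full-graph embedding, whereas random anchors must form a constant fraction of the graph. We also find the exact leading-order error of selection rules that read only $\kappa n$ rows of the adjacency matrix. This trade-off has a phase transition: up to a critical value of $\kappa$, extra rows bring no first-order gain.

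## 1 Introduction

The adjacency spectral embedding (ASE; Sussman et al., 2012) represents the vertices of a graph by the scaled leading eigenvectors of its adjacency matrix. An out-of-sample (OOS) extension places a further vertex using only its edges to vertices already embedded. Levin et al. (2019) studied two such extensions, one based on linear least squares (LLS) and one on maximum likelihood (ML). In a random dot product graph with $n$ in-sample vertices, both estimate the latent position of a new vertex with error $O(n^{-1/2}\log n)$, and the first satisfies a central limit theorem.

These results suggest a way to embed a graph with $N\gg n$ vertices: embed $n$ of them, called *anchors*, and extend to the rest. In their closing section, Levin et al. ask which $n$ vertices give the best embedding. Their analysis treats the anchors as a random sample, so it leaves open how much a deliberate choice could gain.

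There are two possible sources of gain. One can choose anchors with informative latent positions, as in experimental design. One can also choose anchors whose edge noise happens to cancel, and there are $\binom Nn$ sets to search. We determine both effects exactly. The first sets the constant in the error bound. The second replaces $\log N$ by $\log(N/n)$, and can do no more.

### 1.1 Background

Least-squares extensions of the ASE go back to Tang et al. (2013) and Levin et al. (2018). The closest result to ours is that of Kumar et al. (2026). For uniformly sampled anchors, in a model that also allows sparse and indefinite graphs, they bound the largest error over all $N$ vertices by $O(\sqrt{\log N/n})$. When the whole graph is used, Yan and Levin (2023) prove a minimax lower bound of order $\sqrt{\log N/N}$, and Xie and Xu (2023) identify the efficient covariance for a single vertex. Yun et al. (2014) give limits for clustering from randomly sampled columns. None of these bounds optimizes over the anchors. Work on Nyström landmarks does so (see Belabbas and Wolfe, 2009), but its aim is to approximate a given positive semidefinite matrix.

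The order $\sqrt{\log(N/n)/n}$ is familiar from discrepancy theory. By Spencer's theorem (Spencer, 1985), an average of bounded vectors in $\mathbb R^N$ can be approximated coordinatewise to this accuracy using $n$ of them. See Reis and Rothvoss (2022), and Karnin and Liberty (2019) for the connection with coresets. That fact does not give sharp constants, bounds for arbitrary estimators, or the amount of data needed to find the subset. We show the following.

- The smallest uniform error of the LLS extension over all anchor sets is asymptotic to $\sigma_{\rm LS}\sqrt{2\log(N/n)/n}$ (Theorem 1). This result covers stochastic block models.
- If the latent positions have a density, the smallest error of any extension has the same form with a constant $\sigma_{\rm ML}$, and the ML extension attains it (Theorem 2).
- Order $N\log\log N/\log N$ anchors are necessary and sufficient for the full-graph rate, and they can be found in polynomial time (Theorem 3 and Corollary 1).
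- Among adaptive rules that read $\kappa n$ rows, the optimal error is given by an explicit formula with a phase transition in $\kappa$ (Theorem 4 and Corollary 2).

### 1.2 Notation

We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $B^+$ is the pseudoinverse of $B$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $N$ and may change between occurrences.

Throughout, $n/\log N\to\infty$ and $n/N\to0$. We put
$$L=\log(N/n),\qquad r_n=\sqrt{2L/n},\qquad \bar r_n=\sqrt{2\log N/n}.$$
Treating the cases $n\le\sqrt N$ and $n>\sqrt N$ separately shows that
$$n^{-1/2}+\bar r_n^{\,2}=o(r_n).\tag{1}$$

### 1.3 Roadmap

Section 2 defines the selection problem, and Section 3 states the results with outlines of their proofs. Section 4 evaluates the constants in two examples, and Section 5 discusses what remains open. The appendices contain the complete proofs.

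## 2 Anchor Selection for Out-of-sample Extensions

Fix a distribution $F$ on $\mathbb R^d$ with support $\mathcal X$ and nonsingular second moment matrix $\Delta$. As in the treatment of the ML extension by Levin et al. (2019), we assume that for some $\eta>0$,
$$\eta\le x^Ty\le1-\eta\qquad\text{for all }x,y\in\mathcal X.$$
In particular, $\mathcal X$ is a compact subset of the unit ball.

**Definition 1** (Random dot product graph; Young and Scheinerman, 2007). Let $X_1,\dots,X_N$ be independent draws from $F$, forming the rows of $X$. Given $X$, the matrix $A$ is symmetric with zero diagonal and independent entries $A_{iv}\sim\text{Bernoulli}(X_i^TX_v)$ for $i<v$.

All of our results concern this model.

### 2.1 Extensions and their error

An *anchor set* is a set $S\subseteq[N]$ of size $n$. Write $A_S$ for the adjacency matrix it induces, $X_S$ for its latent positions, and $\vec a_{S,v}=(A_{iv})_{i\in S}$. The ASE of $A_S$ is $\hat X_S=\hat U\hat\Lambda^{1/2}$. Here $\hat\Lambda$ holds the positive parts of the $d$ largest eigenvalues of $A_S$, and $\hat U$ holds the corresponding unit eigenvectors.

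Given coordinates $\tilde X_i\in\mathbb R^d$ and edges $a_i$, the *LS fit* is $\tilde X^+\vec a$. The *ML fit* maximizes
$$\sum_i a_i\log\tilde X_i^Tw+(1-a_i)\log(1-\tilde X_i^Tw)\quad\text{subject to }\epsilon_0\le\tilde X_i^Tw\le1-\epsilon_0\text{ for all }i,$$
where $\epsilon_0\in(0,\eta)$ is fixed. We set it to zero if there is no unique maximizer. The LLS and ML extensions of Levin et al. are these fits with coordinates $\hat X_S$. Our lower bounds apply to a much larger class.

**Definition 2.** An *extension* $g$ assigns to each anchor set a map $g_S:\{0,1\}^S\to\mathbb R^d$, which may depend measurably on $A_S$, on the true positions $X_S$, and on $F$. Its error is
$$\operatorname{err}_g(S)=\min_{Q\text{ orthogonal}}\ \max_{v\in[N]}\|Qg_S(\vec a_{S,v})-X_v\|.$$

We write $\operatorname{err}_{\rm LS}$ and $\operatorname{err}_{\rm ML}$ for the errors of the two extensions above. The maximum includes the anchors, where the LLS extension returns the rows of $\hat X_S$. Our lower bounds use only vertices outside $S$, so all results also hold with the anchors omitted.

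### 2.2 Designs

A *design* is a probability measure $\pi$ on $\mathcal X$. For $w\in\mathcal X$, put
$$\Delta_\pi=\int xx^T\,d\pi(x),\qquad J_\pi(w)=\int\frac{xx^T}{x^Tw(1-x^Tw)}\,d\pi(x).$$
When $\Delta_\pi$ is nonsingular, the covariances associated with the two fits are
$$\Sigma_{\rm LS}(\pi,w)=\Delta_\pi^{-1}\Big(\int x^Tw(1-x^Tw)\,xx^T\,d\pi(x)\Big)\Delta_\pi^{-1},\qquad\Sigma_{\rm ML}(\pi,w)=J_\pi(w)^{-1}.$$
For $\pi=F$, the first is the covariance in the central limit theorem of Levin et al. (2019). Taking the infimum over nonsingular designs, define
$$\sigma_\bullet^2=\inf_\pi\max_{w\in\mathcal X}\|\Sigma_\bullet(\pi,w)\|,\qquad\bullet\in\{{\rm LS},{\rm ML}\}.$$
Both constants are positive and finite, and they depend on $F$ only through its support.

## 3 Theoretical Results

### 3.1 Rates of convergence for the best anchors

We first minimize over all anchor sets. This allows the selection to use the entire graph and all of the latent positions.

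**Theorem 1.** *As $N\to\infty$, $\ \min_{|S|=n}\operatorname{err}_{\rm LS}(S)/r_n\to\sigma_{\rm LS}$ in probability.*

*Proof outline.* For a fixed anchor set, far more than $nL$ vertices are expected to have error above $(1-\epsilon)\sigma_{\rm LS}r_n$. These errors are conditionally independent, and there are only $e^{O(nL)}$ anchor sets. Conversely, anchors drawn from a nearly optimal design leave few vertices with error above $(1+\epsilon)\sigma_{\rm LS}r_n$. A small reserve of further anchors can be chosen to correct all of these at once. Appendices C and E give the details.

When $F$ has atoms, an extension may gain by rounding its estimate to a nearby atom. When $F$ has a density, no extension improves on maximum likelihood.

**Theorem 2.** *Suppose that $F$ has a Lebesgue density. Let $g$ be any extension, let $\epsilon\in(0,1)$, and let $M$ be an integer sequence with $n\le M=o(N)$. Then w.h.p., for every anchor set $S$ and every orthogonal $Q$, at least $M$ vertices $v\notin S$ satisfy*
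$$\|Qg_S(\vec a_{S,v})-X_v\|\ge(1-\epsilon)\,\sigma_{\rm ML}\sqrt{\frac{2\log(N/M)}n}.$$
*In particular, $\min_{|S|=n}\operatorname{err}_g(S)\ge(1-\epsilon)\sigma_{\rm ML}r_n$ w.h.p. Moreover, $\min_{|S|=n}\operatorname{err}_{\rm ML}(S)/r_n\to\sigma_{\rm ML}$ in probability.*

*Proof outline.* A density changes little in $L^1$ under small translations. This gives a lower bound on the error probability of any estimator at a single vertex, after which the argument for Theorem 1 applies. Appendices B and E give the details.

Since $M/N$ may tend to zero arbitrarily slowly, no anchor set has root mean squared error $o(n^{-1/2})$. Thus selection cannot improve the order of the typical error.

The next result chooses the anchors from the graph alone. The rules we construct depend on $F$ only through finitely many tuning constants.

**Theorem 3.** *For $\bullet\in\{{\rm LS},{\rm ML}\}$ and $\epsilon>0$, there is a randomized polynomial-time rule that takes $A$ as input and returns an anchor set $\hat S$ such that w.h.p.*
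$$\operatorname{err}_\bullet(\hat S)\le(\sigma_\bullet+\epsilon)\,r_n+C\sqrt{\log N/N}.$$
*The rule computes no spectral embedding of more than $n$ vertices.*

*Proof outline.* The construction for Theorem 1 needs only estimates of the latent positions, which a small pilot embedding and one pass over $A$ provide. The reserve anchors come from a linear program followed by discrepancy rounding. Appendix E gives the details.

For $n=o(N\log\log N/\log N)$ the second term is negligible, so knowing the latent positions gives the selector no first-order advantage. At this same order, the error reaches that of the full-graph embedding.

**Corollary 1.** *Suppose that $F$ has a density. If $n\ge cN\log\log N/\log N$, the rule of Theorem 3 has error $O_P(\sqrt{\log N/N})$. If $n=o(N\log\log N/\log N)$, then for every extension $g$,*
$$\min_{|S|=n}\operatorname{err}_g(S)\Big/\sqrt{\log N/N}\to\infty\quad\text{in probability}.$$

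*Proof.* With $x=N/n$ we have $Nr_n^2=2x\log x$. This is $O(\log N)$ in the first case and of larger order than $\log N$ in the second. Apply Theorems 3 and 2. ∎

### 3.2 The cost of finding good anchors

Extending from $n$ anchors requires only $n$ rows of $A$, while the rule in Theorem 3 reads all $N$. To measure the value of additional rows, fix $\kappa\ge1$. A *rule with budget $\kappa$* reads at most $\kappa n$ rows, one at a time, and then selects $n$ of the vertices whose rows it has read. It may be randomized, and each choice may depend on all earlier rows.

For $\gamma\in[0,1]$ and $\tau_1\ge\tau_2\ge0$, define
$$G_\gamma(\tau_1,\tau_2)=\max_{0\le s\le1-\gamma}\Big\{\sqrt{s(\tau_1-\tau_2)}+\sqrt{(1-s)\tau_2}\Big\}=\begin{cases}\sqrt{\tau_1},&\tau_2\ge\gamma\tau_1,\\ \sqrt{(1-\gamma)(\tau_1-\tau_2)}+\sqrt{\gamma\tau_2},&\tau_2<\gamma\tau_1.\end{cases}$$
The maximum occurs at $s=\min\{1-\gamma,\,1-\tau_2/\tau_1\}$. The function $G_\gamma$ is nondecreasing in each argument and homogeneous of degree $1/2$. For designs $\pi,\nu$ with $\pi$ nonsingular, put
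$$\Psi(\pi,\nu)=\max_{w\in\mathcal X,\ \|u\|=1}G_\gamma\Big(u^TJ_\pi(w)^{-1}u,\ u^T\big(J_\pi(w)+(\kappa-1)J_\nu(w)\big)^{-1}u\Big),\tag{2}$$
and let $\sigma(\kappa,\gamma)=\inf_{\pi,\nu}\Psi(\pi,\nu)$. Here $\pi$ describes the anchors and $\nu$ describes the other vertices whose rows are read.

**Theorem 4.** *Suppose that $F$ has a density and that $\log n/\log N\to\gamma$. Let $\epsilon\in(0,1)$. For every extension $g$ and every rule with budget $\kappa$, the selected set $\hat S$ satisfies*
$$\operatorname{err}_g(\hat S)\ge(1-\epsilon)\,\sigma(\kappa,\gamma)\,\bar r_n\quad\text{w.h.p.}$$
*Conversely, some polynomial-time rule with budget $\kappa$ has $\operatorname{err}_{\rm ML}(\hat S)\le(1+\epsilon)\,\sigma(\kappa,\gamma)\,\bar r_n$ w.h.p.*

*Proof outline.* The error at a vertex has a component that the extra rows reveal, with variance $\tau_1-\tau_2$, and a hidden component, with variance $\tau_2$. Selection can correct the revealed component at about $n$ vertices. Among the others, about $N^{1-s}$ have revealed error $\sqrt{2s(\tau_1-\tau_2)\log N}$, for each $s\le1-\gamma$. The largest hidden error in this group is about $\sqrt{2(1-s)\tau_2\log N}$. Appendices B and E give the details.

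The function $G_\gamma$ is the ground-state formula of the two-level generalized random energy model of Derrida (1985). Its two branches produce a phase transition.

**Corollary 2.** *Let $0<\gamma<1$. There is a $\kappa_0\in(1,1/\gamma]$ such that $\sigma(\kappa,\gamma)=\sigma_{\rm ML}$ for $1\le\kappa<\kappa_0$ and $\sigma(\kappa,\gamma)<\sigma_{\rm ML}$ for $\kappa>\kappa_0$. As $\kappa\to\infty$, $\sigma(\kappa,\gamma)$ decreases to $\sigma_{\rm ML}\sqrt{1-\gamma}$, the limit set by Theorem 2.*

*Proof.* Monotonicity in $\kappa$ follows from that of $G_\gamma$. The bound $G_\gamma(\tau_1,\tau_2)\ge\sqrt{(1-\gamma)\tau_1}$ and the choice $\nu=\pi$ give
$$\sigma_{\rm ML}\sqrt{1-\gamma}\le\sigma(\kappa,\gamma)\le\sigma_{\rm ML}G_\gamma(1,1/\kappa).$$
It remains to show that $\kappa_0>1$. If $\Psi(\pi,\nu)<\sigma_{\rm ML}$, then $\|J_\pi(w)^{-1}\|\le\sigma_{\rm ML}^2/(1-\gamma)$ for all $w$, so $J_\nu(w)\preceq CJ_\pi(w)$. The arguments of $G_\gamma$ in (2) then satisfy $\tau_2\ge\tau_1/(1+C(\kappa-1))$. For $\kappa$ close to $1$ this is at least $\gamma\tau_1$, which forces $\Psi(\pi,\nu)\ge\sigma_{\rm ML}$, a contradiction. ∎

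Uniform sampling has budget $1$, and $\sigma(1,\gamma)=\sigma_{\rm ML}$. Hence no random sample of $o(N)$ anchors attains the rate in Corollary 1.

## 4 Examples

Consider first a two-block model with within-block edge probability $p\in(1/2,1)$, between-block probability $q=1-p$, and block proportions $\lambda$ and $1-\lambda$. Every edge has variance $pq$, so $\Sigma_{\rm LS}(\pi,w)=pq\,\Delta_\pi^{-1}$. By symmetry and concavity, the smallest eigenvalue of $\Delta_\pi$ is maximized by the balanced design, where it equals $(p-q)/2$. Theorem 1 gives
$$\min_{|S|=n}\operatorname{err}_{\rm LS}(S)=(2+o_P(1))\sqrt{\frac{pq}{p-q}\cdot\frac{\log(N/n)}n}$$
for every $\lambda\in(0,1)$. For random anchors, $\|\Sigma_{\rm LS}(F,w)\|\ge q/\lambda$. The gain in the constant is therefore unbounded as one block becomes rare.

Next let $d=1$, and let $F$ have a density with support $[p,q]\subset(0,1)$. The integrand of $J_\pi(w)$ is $x/(w(1-xw))$, which increases in $x$. The optimal designs in (2) are thus $\pi=\nu=\delta_q$, so one should read the rows of the vertices with the largest expected degree. We obtain
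$$\sigma_{\rm ML}^2=\max_{p\le w\le q}\frac{w(1-qw)}q,\qquad\sigma(\kappa,\gamma)=\sigma_{\rm ML}\,G_\gamma(1,1/\kappa),\qquad\kappa_0=1/\gamma.$$
The table shows the ratio $\sigma(\kappa,\gamma)/\sigma_{\rm ML}$.

| | $\kappa=1$ | $\kappa=2$ | $\kappa=4$ | $\kappa=10$ | $\kappa=100$ | $\kappa\to\infty$ |
|---|---|---|---|---|---|---|
| $n=N^{0.25}$ | 1 | 1 | 1 | 0.980 | 0.912 | 0.866 |
| $n=N^{0.5}$ | 1 | 1 | 0.966 | 0.894 | 0.774 | 0.707 |
| $n=N^{0.9}$ | 1 | 0.894 | 0.748 | 0.600 | 0.410 | 0.316 |

For example, with $\sqrt N$ anchors, inspecting twice as many candidates as one keeps gives no first-order improvement.

## 5 Discussion and Conclusion

A rule that reads only the rows of its anchors can do no better than run a small pilot, sample from an optimal design, and apply the ML extension. A rule that reads more can also make the edge noise cancel. This reduces the uniform error by the factor $\sqrt{\log(N/n)/\log N}$, and no anchor set or extension does better.

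The cancellation benefits the $N$ vertices present at selection time and does not carry over to later arrivals. The rule of Theorem 3 also reads the whole graph, so it reduces the size of the eigenproblem but not the cost of accessing the data. Its main role is to show that the lower bounds are sharp.

Several questions remain. We have not determined the best constant for data-driven rules when $n$ has exact order $N\log\log N/\log N$. Our proofs require fixed dimension and edge probabilities bounded away from $0$ and $1$. Finally, Definition 2 covers estimates of $X_v$ built from the Laplacian extension of Levin et al. (2019), but we have not studied the degree-normalized positions that this extension targets.

## A Technical Results for the Random Dot Product Graph

Put $p_{iv}=X_i^TX_v$, let $E_{iv}=A_{iv}-p_{iv}$ for $i\ne v$, and let $E_{vv}=0$. The two fits have weights $\omega_{\rm LS}(p)=1$ and $\omega_{\rm ML}(p)=1/(p(1-p))$. For either weight and $R\subseteq[N]$, define $\psi_{iv}=\omega(p_{iv})E_{iv}X_i$ and
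$$\xi_{R,v}=\sum_{i\in R}\psi_{iv},\qquad H_{R,v}=\sum_{i\in R}\omega(p_{iv})X_iX_i^T,\qquad\Xi_{R,v}=\sum_{i\in R}\omega'(p_{iv})E_{iv}X_iX_i^T.$$
Every summand is bounded by a constant.

Besides Hoeffding's inequality, we use the following facts. The first three are in Boucheron et al. (2013), and the fourth follows from Corollary 4.4.8 of Vershynin (2018).

- **Bernstein.** A sum of independent centered variables, each bounded by $C/n$, with variance at most $s^2$, exceeds $s\sqrt{2\ell}+C\ell/n$ with probability at most $e^{-\ell}$. For $\ell=O(\log N)$, the second term is $o(r_n)$ by (1).
- **Chernoff.** A sum of independent variables in $[0,\theta]$ with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/(8\theta)}$.
- **Talagrand.** A convex $\Lambda$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by $t$ or more with probability at most $Ce^{-ct^2/\Lambda^2}$.
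- **Spectral norm.** For a fixed set $R$,
$$\Pr\big[\|A_R-X_RX_R^T\|>C(\sqrt{|R|}+t)\big]\le4e^{-t^2}.\tag{3}$$

Let $V$ be a linear form in independent centered Bernoulli variables with parameters in $[\eta/2,1-\eta/2]$. Expanding the fourth power gives $\mathbb EV^4\le C(\mathbb EV^2)^2$. The Hölder and Cauchy–Schwarz inequalities then give
$$\mathbb E|V|\ge c(\mathbb EV^2)^{1/2},\qquad\Pr[V\ge0]\ge c.\tag{4}$$
Also, by compactness, balls of any fixed radius centered in $\mathcal X$ have $F$-mass bounded away from zero.

**Lemma 1.** *If $X_R^TX_R\succeq c_0|R|I$, then for some orthogonal $Q_R$,*
$$\|\hat X_RQ_R^T-X_R\|_F\le C|R|^{-1/2}\|A_R-X_RX_R^T\|.$$

*Proof.* Weyl's inequality gives $\|\hat X_R\hat X_R^T-X_RX_R^T\|\le2\|A_R-X_RX_R^T\|$, and the matrix on the left has rank at most $2d$. Now apply Lemma 5.4 of Tu et al. (2016). It states that for matrices $U,V$ with $d$ columns,
$$\min_{Q\text{ orthogonal}}\|UQ-V\|_F^2\le\frac{\|UU^T-VV^T\|_F^2}{2(\sqrt2-1)\lambda_{\min}(V^TV)}.\qquad∎$$

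The next lemma is deterministic, so it applies to sets chosen after seeing the graph.

**Lemma 2.** *Let $m=|R|$ and $X_R^TX_R\succeq c_0mI$. There are $c,C$, depending only on $c_0,\eta,\epsilon_0$, for which the following holds. Suppose that $m^{-1}\sum_{i\in R}\|\tilde X_i-X_i\|^2\le\theta^2$ with $1/m\le\theta\le c$. Then the LS fit $\hat w$ of $\vec a_{R,v}$ satisfies*
$$\|\hat w-X_v-H_{R,v}^{-1}\xi_{R,v}\|\le C\theta.$$
*If also $\max_{i\in R}\|\tilde X_i-X_i\|\le c$ and $e:=\|\xi_{R,v}\|/m\le c$, then the ML fit satisfies*
$$\|\hat w-X_v-H_{R,v}^{-1}\xi_{R,v}\|\le C\big(\theta+e^2+e\,\|\Xi_{R,v}\|/m\big).$$
*Each statement uses the weight of its own fit.*

*Proof.* We drop the subscripts $R,v$. For the LS fit, $\hat w-X_v=(\tilde X^T\tilde X)^{-1}\tilde X^T(\vec a-\tilde XX_v)$. By Cauchy–Schwarz, $\tilde X^T\tilde X=H+O(m\theta)$ and $\tilde X^T(\vec a-\tilde XX_v)=\xi+O(m\theta)$. The term $i=v$, if present, is absorbed because $m\theta\ge1$. Since $\|\xi\|\le m$, the first claim follows.

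For the ML fit, the feasible set is convex and contains a ball of fixed radius about $X_v$. On this set the objective has Hessian at most $-\tilde X^T\tilde X\preceq-c_0mI/2$ and third derivatives of size $O(m)$. At $X_v$, its gradient is $\xi+O(m\theta)$ and its Hessian is $-H+\Xi+O(m\theta)$. Strong concavity gives $\|\hat w-X_v\|\le C(e+\theta)$, so $\hat w$ is an interior point. Expanding the gradient about $X_v$ gives
$$0=\xi-(H-\Xi)(\hat w-X_v)+O\big(m\theta+m(e+\theta)^2\big).$$
Multiplying by $H^{-1}$ and using $\|\Xi\|\le Cm$ completes the proof. ∎

**Lemma 3.** *Let $P,\tilde P$ be product Bernoulli laws whose parameters $p_i,\tilde p_i$ are uniformly within $o(1)$ of numbers $p_i^0\in[\eta,1-\eta]$. Suppose that*
$$\tfrac12\sum_i\omega_{\rm ML}(p_i^0)(p_i-\tilde p_i)^2\le\chi,\qquad\chi\to\infty.$$
*Then $\tilde P(B)\ge c$ implies $P(B)\ge e^{-(1+o(1))\chi}$.*

*Proof.* Under $\tilde P$, Taylor expansion shows that $\log(d\tilde P/dP)$ has mean at most $(1+o(1))\chi$ and variance at most $C\chi$. By Chebyshev's inequality, it is at most $(1+o(1))\chi$ outside an event of probability $c/2$. Integrate $dP/d\tilde P$ over the rest of $B$. ∎

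We also need the following rounding theorem, due to Spencer (1985) and Lovász et al. (1986), in the algorithmic form of Lovett and Meka (2015).

**Theorem 5.** *Let $B\in[-1,1]^{m\times k}$ with $m\ge k$, and let $x\in[0,1]^k$. A randomized polynomial-time algorithm finds, with probability at least $1-1/m$, a vector $x'\in\{0,1\}^k$ with $\|B(x-x')\|_\infty\le C\sqrt{k\log(2m/k)}$.*

This version follows by iterating Theorem 4 of Lovett and Meka (arXiv numbering) from the point $2x-1$. One uses tolerance $1/(20k)$ and thresholds $4\sqrt{\log(16m/k')}$ when $k'$ coordinates remain. Each round at least halves $k'$, and the errors sum to the stated bound.

## B Proof of the Lower Bounds for Arbitrary Extensions

Let $\mathcal Q$ be a $1/N$-net of the orthogonal group with $|\mathcal Q|\le N^C$. If $\|Q\hat w-X_v\|\le1$, then $\|\hat w\|\le2$, so replacing $Q$ by its nearest net point changes the error by at most $2/N$.

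**Lemma 4.** *Let $n\le M=o(N)$, $\ell=\log(N/M)$ and $t\le1$, and fix $c>0$. Consider the anchor sets $S$ for which*
$$\Pr\big[\|Qg_S(\vec a_{S,v})-X_v\|>t\ \big|\ A_S,X_S\big]\ge e^{-(1-c)\ell}\quad\text{for all }Q\in\mathcal Q,\ v\notin S.$$
*W.h.p., for every such $S$ and every orthogonal $Q$, at least $M$ vertices outside $S$ have error greater than $t-2/N$.*

*Proof.* Given $(A_S,X_S)$, the pairs $(X_v,\vec a_{S,v})$ with $v\notin S$ are independent. For fixed $S$ and $Q\in\mathcal Q$, the number of errors above $t$ has mean at least $Me^{c\ell}/2$. By Chernoff's bound, it is below $M$ with probability at most $\exp(-Me^{c\ell}/16)$. There are at most $\binom NM N^C\le e^{M(\ell+2)}$ pairs $(S,Q)$, and $\ell\to\infty$. A union bound completes the proof. ∎

The next lemma concerns a single vertex. Part (b) says that the extra rows cannot isolate all large errors within a set of small probability. It is analogous to the trade-off between erasures and undetected errors in Forney (1968).

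**Lemma 5.** *Suppose that $F$ has a density $f$, and fix $\epsilon\in(0,1)$. Let $S\subseteq R$ with $|S|=n$ and $|R|\le\kappa n$, and let $x_i\in\mathcal X$ for $i\in R$. Draw $\bar w\sim F$ and, given $\bar w$, independent $a_i\sim\text{Bernoulli}(x_i^T\bar w)$ for $i\in R$. Let $\hat w$ be any function of $(a_i)_{i\in S}$. There is a $c>0$ such that the following hold for large $N$, uniformly in all these choices.*

*(a) If $\ell\to\infty$ and $\ell\le\log N$, then $\Pr[\|\hat w-\bar w\|>(1-\epsilon)\sigma_{\rm ML}\sqrt{2\ell/n}\,]\ge e^{-(1-c)\ell}$.*

*(b) Suppose that $\log n/\log N\to\gamma$, and put $t=(1-\epsilon)\sigma(\kappa,\gamma)\bar r_n$. For every $D\subseteq\{0,1\}^R$,*
$$\Pr[\vec a\in D]\ge e^{-(1-c)L}\qquad\text{or}\qquad\Pr[\|\hat w-\bar w\|>t,\ \vec a\notin D]\ge N^{-(1-c)}.$$

*Proof.* We prove (b) first. Fix a small $\delta>0$. Let $\pi$ and $\nu$ be the empirical distributions of the $x_i$ over $S$ and $R\setminus S$, taking $\nu=F$ if $R=S$. Put $\pi'=(\pi+\delta F)/(1+\delta)$, and choose $(w,u)$ attaining $\Psi(\pi',\nu)$. Define
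$$H_1=(1+\delta)nJ_{\pi'}(w),\qquad H_2=(1+\delta)(\kappa-1)nJ_\nu(w),\qquad H=H_1+H_2,$$
and let $\tau_1=u^TH_1^{-1}u$ and $\tau_2=u^TH^{-1}u$. The eigenvalues of $H_1$ and $H$ have order $n$, and
$$G_\gamma(\tau_1,\tau_2)\ge\sigma(\kappa,\gamma)/\sqrt{(1+\delta)n}.$$
Let $U$ be the intersection of $\mathcal X$ with a ball about $w$. For a small enough radius, depending only on $\delta$ and $F$, every $x\in U$ satisfies
$$nJ_\pi(x)\preceq H_1,\qquad|R\setminus S|\,J_\nu(x)\preceq H_2.\tag{5}$$

*Three shifts.* Put $s=\min\{L/\log N,\,1-\tau_2/\tau_1\}$ and $\lambda=(1-\delta)\sqrt{2\log N}$. Let $\alpha=\lambda\sqrt{s/(\tau_1-\tau_2)}$, with $\alpha=0$ if $\tau_1=\tau_2$, and let $\beta=\lambda\sqrt{(1-s)/\tau_2}$. Define
$$h_0=\alpha H_1^{-1}u,\qquad h_1=\alpha(H_1^{-1}-H^{-1})u,\qquad h_2=h_1+\beta H^{-1}u.$$
All three have norm $O(\bar r_n)$, since $\alpha\le\lambda/\sqrt{\tau_1}$ and $\beta\le\lambda/\sqrt{\tau_2}$. The quadratic function
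$$\chi(h)=\tfrac12h^TH_1h+\tfrac12(h-h_0)^TH_2(h-h_0)$$
has Hessian $H$ and minimizer $H^{-1}H_2h_0=h_1$. Hence
$$\chi(h_1)=\tfrac12\alpha^2(\tau_1-\tau_2)\le(1-\delta)^2L,\qquad\chi(h_2)=\chi(h_1)+\tfrac12\beta^2\tau_2=(1-\delta)^2\log N.\tag{6}$$
The number $s$ is within $o(1)$ of the maximizer defining $G_\gamma$. So for small $\delta$ and large $N$,
$$u^Th_2=\lambda\Big(\sqrt{s(\tau_1-\tau_2)}+\sqrt{(1-s)\tau_2}\Big)>t.$$

*Change of measure.* Let $P_x$ be the law of $\vec a$ when $\bar w=x$. For each $x\in U$, choose a sign $e\in\{\pm1\}$ such that the event $B_x=\{e\,u^T(\hat w-x)\ge0\}$ has $P_x$-probability at least $1/2$. On $B_x$,
$$\|\hat w-(x-eh_2)\|\ge u^Th_2>t.$$

Let $\tilde P_x$ generate the edges to $S$ from position $x$ and the edges to $R\setminus S$ from position $x-eh_0$. Since $B_x$ depends only on the edges to $S$, we have $\tilde P_x(B_x)\ge1/2$. Therefore $\tilde P_x(D)\ge1/4$ or $\tilde P_x(B_x\setminus D)\ge1/4$. By Lemma 3, (5) and (6), these alternatives imply, respectively,
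$$P_{x-eh_1}(D)\ge e^{-(1-\delta)L}\qquad\text{or}\qquad P_{x-eh_2}(B_x\setminus D)\ge N^{-(1-\delta)}.\tag{7}$$

*Integration.* Let $f_-(x)$ be the minimum of the four values $f(x\pm h_1)$ and $f(x\pm h_2)$. Translation is continuous in $L^1$ and $F(U)$ is bounded below, so $\int_Uf_-\ge F(U)/2$ for large $N$. Divide $U$ into four parts according to the sign $e$ and the alternative in (7). On one part, $f_-$ has integral at least $F(U)/8$. Integrating (7) over that part and translating the variable of integration proves (b) with $c=\delta/2$.

For (a), use the same argument with $R=S$, $\kappa=1$, $D=\emptyset$, and $\ell$ in place of $\log N$. Then $\tau_1=\tau_2$ and $s=0$, and only the second alternative can occur. ∎

*Proof of the lower bound in Theorem 2.* Apply Lemma 5(a) to $\hat w=Qg_S(\cdot)$, conditionally on $(A_S,X_S)$, with $\ell=\log(N/M)$ and $\epsilon/2$ in place of $\epsilon$. Then apply Lemma 4. ∎

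*Proof of the lower bound in Theorem 4.* By conditioning on its randomness, we may assume that the rule is deterministic. We may also assume that it reads a set $\hat R$ of exactly $\lfloor\kappa n\rfloor$ rows. Take $t$ and $c$ from Lemma 5(b).

Fix $S\subseteq R$ of sizes $n$ and $\lfloor\kappa n\rfloor$, and fix $Q\in\mathcal Q$. Let $\mathcal F_R$ be generated by $X_R$ and the rows of $A$ indexed by $R$. For $v\notin R$, put
$$q_v=\Pr\big[\|Qg_S(\vec a_{S,v})-X_v\|>t\ \big|\ \mathcal F_R\big].$$
Given $(A_R,X_R)$, the pairs $(X_v,\vec a_{R,v})$ with $v\notin R$ are i.i.d. Thus $q_v=q(\vec a_{R,v})$ for a function $q$ determined by $(A_R,X_R)$. Moreover, the $X_v$ with $v\notin R$ remain independent given $\mathcal F_R$.

Apply Lemma 5(b) with $D=\{q>\theta\}$, where $\theta=N^{c/2}/n$. There are two cases.

- Under the first alternative, the number of $v$ with $q_v>\theta$ has mean at least $ne^{cL}/2$. It is at least $n$, except with probability $\exp(-ne^{cL}/16)$.
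- Under the second, $\sum_vq_v\mathbf 1\{q_v\le\theta\}$ has mean at least $N^c/2$. It is at least $N^c/4$, except with probability $\exp(-nN^{c/2}/16)$.

In either case, except with probability $\exp(-ne^{cL/2}/16)$,
$$\sum_{v\notin R}q_v\ge N^{c/2}.\tag{8}$$
There are $e^{O(nL)}$ triples $(R,S,Q)$, so w.h.p. (8) holds for all of them.

Both (8) and the event $\{\hat R=R,\hat S=S\}$ belong to $\mathcal F_R$. Given $\mathcal F_R$, the probability that every $v\notin R$ has error at most $t$ is $\prod_v(1-q_v)$. Under (8), this is at most $\exp(-N^{c/2})$. The events $\{\hat R=R,\hat S=S\}$ are disjoint, so summing over them and over $Q$ gives
$$\Pr[\operatorname{err}_g(\hat S)\le t-2/N]\le o(1)+N^C\exp(-N^{c/2})\to0.$$
Since $\epsilon$ was arbitrary, the bound follows. ∎

## C Proof of the LLS Lower Bound

Here $F$ need not have a density. By (3) and a union bound, w.h.p. every anchor set satisfies $\|A_S-X_SX_S^T\|\le C\sqrt{nL}$. Fix $S$ and $Q$, and condition on $(A_S,X_S)$ satisfying this inequality. Put $\Gamma=Q\hat X_S^+$ and $t=(1-\epsilon)\sigma_{\rm LS}r_n$. By Lemma 4 with $M=n$, it suffices to prove that for $v\notin S$,
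$$\Pr[\|\Gamma\vec a_{S,v}-X_v\|>t]\ge e^{-(1-c)L}.\tag{9}$$

We will find $\theta\in\mathbb R^S$ with $\|\theta\|_\infty=o(1)$, and a set $U\subseteq\mathcal X$ with $F(U)\ge c$, such that every $w\in U$ satisfies
$$\tfrac12\sum_{i\in S}\omega_{\rm ML}(X_i^Tw)\theta_i^2\le(1-c)L,\qquad\max_\pm\|\Gamma(X_Sw\pm\theta)-w\|>t.\tag{10}$$
To see that this suffices, generate $\vec a$ with mean $X_Sw\pm\theta$, using the maximizing sign. Projecting $\Gamma\vec a-w$ onto the direction of its mean and applying (4) shows that $\|\Gamma\vec a-w\|>t$ with probability at least $c$. Lemma 3 transfers this bound to the law with mean $X_Sw$. Integrating over $U$ gives (9), with a smaller $c$.

The second condition in (10) holds whenever $\|\Gamma\theta\|>t$. Let $c_0$ be a small constant, and put $B=\Gamma X_S-I$.

*Case 1: $\|B\|>1/3$.* For $\bar w\sim F$ we have $\|B\bar w\|\le\|B\|$ and $\mathbb E\|B\bar w\|^2\ge\lambda_{\min}(\Delta)\|B\|^2$. Hence $\|B\bar w\|\ge c$ with probability at least $c$, and we take $\theta=0$.

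*Case 2: $\|B\|\le1/3$, and $\|X_Sz\|^2\le c_0n$ for some unit vector $z$.* Take $\theta=2tX_Sz$ and $U=\mathcal X$. Then $\|\Gamma\theta\|\ge4t/3$. The first expression in (10) is at most $Cc_0nt^2$, which is at most $L/2$ for small $c_0$.

*Case 3: $X_S^TX_S\succeq c_0nI$.* Lemma 1 gives $\|\hat X_SQ_S^T-X_S\|_F=O(\sqrt L)=o(\sqrt n)$. Hence $\|\Gamma-QQ_S^TX_S^+\|=o(n^{-1/2})$. Let $\pi$ be the empirical design of $S$. Choose $w_0\in\mathcal X$ and a unit vector $u$ with $s^2:=u^T\Sigma_{\rm LS}(\pi,w_0)u\ge\sigma_{\rm LS}^2$. With $p_i=X_i^Tw_0$, set
$$\theta_i=(1-\epsilon/2)\,r_n\,s^{-1}p_i(1-p_i)\,u^T\Delta_\pi^{-1}X_i.$$
Then $\|\theta\|_\infty=O(r_n)$ and $u^TX_S^+\theta=(1-\epsilon/2)sr_n$, so $\|\Gamma\theta\|>t$ for large $N$. At $w=w_0$, the first expression in (10) equals $(1-\epsilon/2)^2L$. It is therefore at most $(1-\epsilon/2)L$ on a ball of fixed radius about $w_0$. We take $U$ to be the intersection of this ball with $\mathcal X$.

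The three cases are exhaustive, which proves the lower bound in Theorem 1. ∎

## D A Balancing Lemma

The upper bounds reserve $k$ pairs of vertices $\{j,k+j\}$, $j\in[k]$, and take one anchor from each pair. The idea of reserving variables to repair a few violated constraints appears in Kim and Roche (1998). The next lemma shows that fractional choices can produce any correction of small Euclidean norm. Its core is an inequality of the type proved by Kashin (1977) and Garnaev and Gluskin (1984). We verify it for the dependent entries of a symmetric matrix, using the sparse-vector argument familiar from compressed sensing.

**Lemma 6.** *Let $k/\log N\to\infty$ and $k/N\to0$, and use either weight. W.h.p., for all $b_1,\dots,b_N\in\mathbb R^d$ with $\sum_v\|b_v\|^2\le ck^2$, there is an $x\in[0,1]^k$ such that*
$$\max_{v\in[N]}\Big\|\sum_{j=1}^k\big(x_j\psi_{jv}+(1-x_j)\psi_{k+j,v}\big)-b_v\Big\|\le C\sqrt{k\log(N/k)}.$$
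*The constants depend only on $F$.*

*Proof.* Put $\ell=\log(N/k)$. Condition on $X$, assuming that $\sum_{j\le k}X_jX_j^T\succeq ckI$, as holds w.h.p. For $y=(y_v)\in\mathbb R^{Nd}$, define the seminorm
$$\Phi(y)=\sum_{j=1}^k|V_j(y)|,\qquad V_j(y)=\sum_v(\psi_{jv}-\psi_{k+j,v})^Ty_v.$$
We claim that w.h.p.
$$\Phi(y)\ge ck\|y\|_2-C\sqrt{k\ell}\,\|y\|_1\qquad\text{for all }y.\tag{11}$$

Fix $y$ with $\|y\|_2=1$. Each $V_j$ is a linear form in the independent edge variables, with $\mathbb EV_j^2\le C$. For $v\notin\{j,k+j\}$, the coefficient of $E_{jv}$ in $V_j$ is $\omega(p_{jv})X_j^Ty_v$. Therefore
$$\sum_j\mathbb EV_j^2\ge c\sum_j\sum_{v\notin\{j,k+j\}}(X_j^Ty_v)^2\ge c(ck-1).$$
By (4), $ck\le\mathbb E\Phi(y)\le Ck$.

As a function of the edge variables, $\Phi(y)$ is convex. Each $V_j$ is $C$-Lipschitz in rows $j$ and $k+j$ of $E$, and each edge lies in at most two rows. By Cauchy–Schwarz, $\Phi(y)$ is therefore $C\sqrt k$-Lipschitz. Talagrand's inequality gives $c_1k\le\Phi(y)\le C_1k$ with probability at least $1-Ce^{-c_2k}$.

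Let $s=\lfloor c_3k/\ell\rfloor$, which tends to infinity. In each coordinate subspace of dimension $s$, take a $c_1/(4C_1)$-net of the unit sphere. The total number of net points is at most $\binom{Nd}sC^s\le e^{2s\ell}$ for large $N$. If $c_3<c_2/4$, the bounds on $\Phi$ hold at all net points w.h.p. Since $\Phi$ is a seminorm, it follows that
$$\tfrac12c_1k\|y\|_2\le\Phi(y)\le2C_1k\|y\|_2$$
for all $y$ with at most $s$ nonzero coordinates.

For general $y$, sort the coordinates by decreasing magnitude and split them into consecutive blocks $y^0,y^1,\dots$ of size $s$. Then $\sum_{i\ge1}\|y^i\|_2\le\|y\|_1/\sqrt s$, and so
$$\Phi(y)\ge\Phi(y^0)-\sum_{i\ge1}\Phi(y^i)\ge\tfrac12c_1k\|y\|_2-Ck\|y\|_1/\sqrt s.$$
This proves (11).

The compact convex set
$$\mathcal Z=\Big\{\Big(\sum_jz_j(\psi_{jv}-\psi_{k+j,v})\Big)_{v\in[N]}:z\in[-\tfrac12,\tfrac12]^k\Big\}$$
has support function $\Phi/2$. Comparing support functions, (11) shows that every vector of Euclidean norm at most $c_4k$ is within $C\sqrt{k\ell}$ of $\mathcal Z$ in the supremum norm.

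Writing $x_j=\frac12+z_j$ leaves the offsets $o_v=\frac12\xi_{[2k],v}$. Hoeffding's inequality gives $\mathbb E\|o_v\|^4\le Ck^2$ and $\Pr[\|o_v\|>C_2\sqrt{k\ell}]\le(k/N)^4$ for large $C_2$. Let $o'_v=o_v\mathbf 1\{\|o_v\|>C_2\sqrt{k\ell}\}$. By Cauchy–Schwarz,
$$\mathbb E\sum_v\|o'_v\|^2\le CNk(k/N)^2=o(k^2).$$
So w.h.p. $\|o'\|_2\le c_4k/2$. Whenever $\|b\|_2\le c_4k/2$, approximating $b-o'$ by a point of $\mathcal Z$ gives the required $x$. ∎

## E Proof of the Upper Bounds

One construction covers three cases:

- **(i)** the upper bounds in Theorems 1 and 2, where the selection may use $X$;
- **(ii)** Theorem 3;
- **(iii)** Theorem 4 with $\kappa>1$, using the ML fit.

We treat Theorem 4 with $\kappa=1$ at the end. In cases (i) and (ii), set $\kappa=1$ and $\Psi(\pi,\nu)=\max_w\|\Sigma_\bullet(\pi,w)\|^{1/2}$. In case (iii), $\Psi$ is given by (2). In every case, let $\sigma=\inf\Psi$.

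Fix $\epsilon\in(0,1)$ and then a small $\delta>0$, and put $k=\lceil\delta n\rceil$. Constants $c,C$ may depend on $F,\kappa,\epsilon_0,\epsilon$, but not on $\delta$. Terms written with $O_P$ or $o_P$ may depend on $\delta$, and they are uniform in $v$. Inequalities between random quantities are asserted w.h.p.

### E.1 The pilot embedding

Read rows $1,\dots,k$ and compute the ASE of $A_{[k]}$. Let $\tilde X_i$, for $i\in[N]$, be its LLS extension. The rule works in the coordinates of this embedding. For the analysis, we rotate everything it computes by the matrix $Q_{[k]}$ of Lemma 1, which depends only on $(A_{[k]},X_{[k]})$.

By (3) and Lemmas 1 and 2, with the LS weight,
$$\|\tilde X_i-X_i\|\le C\big(\|\xi_{[k],i}\|/k+k^{-1/2}\big).$$
The Hoeffding and Markov inequalities give, for any deterministic set $I$,
$$\max_i\|\tilde X_i-X_i\|=o_P(1),\qquad|I|^{-1}\sum_{i\in I}\|\tilde X_i-X_i\|^2=O_P(1/n).\tag{12}$$

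### E.2 Sampling from a nearly optimal design

For a positive function $\varphi$, let $F_\varphi$ be the design proportional to $\varphi\,dF$. Designs of this form with Lipschitz $\varphi$ are weakly dense among all designs. Hence, for large $K$, some pair of $K$-Lipschitz functions $\varphi_1,\varphi_2:\mathbb R^d\to[1/K,1]$ satisfies $\Psi(F_{\varphi_1},F_{\varphi_2})<\sigma+\epsilon$.

This class of pairs is invariant under rotations and totally bounded in the supremum norm on the unit ball. A sufficiently fine finite net therefore contains a pair satisfying the same inequality, whatever the pilot rotation. The rule selects the member of this net that minimizes the plug-in value of $\Psi$. In the plug-in value, $F$ is replaced by the empirical distribution of $\tilde X_1,\dots,\tilde X_k$, and $\mathcal X$ by its support.

By (12), this empirical distribution converges weakly to $F$, and its support converges to $\mathcal X$ in Hausdorff distance, both in probability. The integrands defining $\Psi$ are uniformly Lipschitz near $\mathcal X\times\mathcal X$, and $\Delta_{F_\varphi}\succeq\Delta/K$. The plug-in values are therefore uniformly consistent, and the selected pair has $\Psi(F_{\varphi_1},F_{\varphi_2})\le\sigma+2\epsilon$.

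Let $I_1,I_2$ be the two consecutive blocks of $\lceil2K\kappa n\rceil$ vertices following vertex $2k$. Draw independent uniform variables $U_i\in[0,1]$, and accept $i\in I_l$ if $U_i\le\varphi_l(\tilde X_i)$. Let $S_1$ consist of the first $n-k$ accepted vertices of $I_1$. In case (iii), let $S_2$ consist of the first $\lfloor\kappa n\rfloor-n-k$ accepted vertices of $I_2$. Enough vertices are accepted w.h.p., and the rule reads the rows of these sets.

Define $S_l^\circ$ in the same way, with $X_i$ in place of $\tilde X_i$. Given $(A,X)$, the expected number of differing acceptance decisions is at most $K\sum_{i\in I_l}\|\tilde X_i-X_i\|$. By (12),
$$|S_l\,\triangle\,S_l^\circ|=O_P(\sqrt n).\tag{13}$$
Let $\mathcal G$ be generated by $X$, $A_{[k]}$ and the $U_i$. The sets $S_l^\circ$ are $\mathcal G$-measurable. Given $\mathcal G$, the edges incident to them are independent with their original probabilities.

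Put $H_{l,v}=H_{S_l^\circ,v}$ and $y_v=H_{1,v}^{-1}\xi_{S_1^\circ,v}$. In case (iii), for a unit vector $u$, also put
$$z_v=(H_{1,v}+H_{2,v})^{-1}\xi_{S_1^\circ\cup S_2^\circ,v},\qquad\tau_1=u^TH_{1,v}^{-1}u,\qquad\tau_2=u^T(H_{1,v}+H_{2,v})^{-1}u.$$
Given $(A_{[k]},X_{[k]})$, the positions in $S_l^\circ$ are a rejection sample from $F_{\varphi_l}$. The law of large numbers, applied uniformly in $w\in\mathcal X$, gives $X_{S_1^\circ}^TX_{S_1^\circ}\succeq cnI$. For small $\delta$ it also gives, for all $v$ and all unit vectors $u$,
$$\begin{aligned}\operatorname{Var}(u^Ty_v\mid\mathcal G)&\le(\sigma+3\epsilon)^2/n&&\text{in cases (i) and (ii)},\\ G_\gamma(\tau_1,\tau_2)&\le(\sigma+3\epsilon)/\sqrt n&&\text{in case (iii)}.\end{aligned}\tag{14}$$

### E.3 Choosing the vertices to correct

Let $Y_v$ be the fit of $\vec a_{S_1,v}$ with coordinates $\tilde X$, of the type (LS or ML) under study. We compare it with a reference position $Z_v$:

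- in case (i), $Z_v=X_v$;
- in case (ii), $Z_v$ is the LS fit of $\vec a_{[N],v}$ with coordinates $\tilde X$;
- in case (iii), $Z_v$ is the ML fit of $\vec a_{S_1\cup S_2,v}$ with coordinates $\tilde X$.

By Hoeffding's inequality, $\xi_{S_l^\circ,v}$ and $\Xi_{S_l^\circ,v}$ have norm at most $Cn\bar r_n$ for all $v$. Lemma 2, together with (1), (12) and (13), gives
$$Y_v=X_v+y_v+o_P(r_n),\qquad\text{and in case (iii)}\quad Z_v=X_v+z_v+o_P(r_n).\tag{15}$$
The same reasoning gives $\max_v\|Z_v-X_v\|\le\zeta$, where in the three cases
$$\zeta=0,\qquad\zeta=C\sqrt{\log N/N}+\epsilon r_n,\qquad\zeta=C\bar r_n.$$
Let $\hat H_{l,v}$ be $H_{S_l,v}$ computed with $Z$ in place of $X$. Then $\|\hat H_{l,v}-H_{l,v}\|\le Cn\bar r_n$.

We now define a set $\mathcal D$ of vertices to correct. The target of vertex $v$ will be $W_v=Z_v$ if $v\in\mathcal D$, and $W_v=Y_v$ otherwise. We will bound $\max_v\|W_v-X_v\|$ and show that
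$$\sum_v\|W_v-Y_v\|^2=o_P(1).\tag{16}$$

*Cases (i) and (ii).* Let $\mathcal D=\{v:\|Y_v-Z_v\|>(\sigma+6\epsilon)r_n+2\zeta\}$. Then
$$\max_v\|W_v-X_v\|\le(\sigma+6\epsilon)r_n+3\zeta.\tag{17}$$
By (15), every $v\in\mathcal D$ has $\|y_v\|>(\sigma+5\epsilon)r_n$ and $\|Y_v-Z_v\|\le3\|y_v\|$. Bernstein's inequality and (14), applied on a sufficiently fine finite net of the sphere, give
$$\Pr[\|y_v\|>(\sigma+5\epsilon)r_n\mid\mathcal G]\le Ce^{-(1+c)L}.$$
Every fixed conditional moment of $\sqrt n\|y_v\|$ is bounded, by Hoeffding's inequality. Hölder's inequality with a large exponent therefore gives
$$\sum_v\mathbb E\big[\|y_v\|^2\mathbf 1\{\|y_v\|>(\sigma+5\epsilon)r_n\}\mid\mathcal G\big]\le C\frac Nne^{-(1+c/2)L}\to0.$$
This proves (16).

*Case (iii).* Choose a finite set $\mathcal U$ of unit vectors such that $\|y\|\le(1+\epsilon)\max_{u\in\mathcal U}u^Ty$ for all $y$. For each $v$ and $u$, put
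$$\phi=\sqrt{2(1-\gamma)(\tau_1-\tau_2)\log N}.$$
Let $\hat\phi$ be the same quantity computed from the $\hat H_{l,v}$, so that $\hat\phi-\phi=o_P(\bar r_n)$. Place $v$ in $\mathcal D$ if $u^T(Y_v-Z_v)>\hat\phi+2\epsilon\bar r_n$ for some $u\in\mathcal U$.

Given $\mathcal G$, the two vectors $\xi_{S_l^\circ,v}$ are independent with covariances at most $H_{l,v}$. A direct calculation gives, for $\alpha\in[0,1]$,
$$\operatorname{Var}\big(u^T(y_v-z_v)\mid\mathcal G\big)\le\tau_1-\tau_2,\qquad\operatorname{Var}\big(u^Tz_v+\alpha u^T(y_v-z_v)\mid\mathcal G\big)\le\tau_2+\alpha^2(\tau_1-\tau_2).$$

By (15), every $v\in\mathcal D$ has $u^T(y_v-z_v)>\phi+\epsilon\bar r_n$ for some $u\in\mathcal U$. Since $\tau_1\le C/n$, Bernstein's inequality bounds the conditional probability of this event by $CN^{-(1-\gamma)-c}$. Hence $|\mathcal D|\le N^{\gamma-c/2}$. Each term of (16) is at most $C\log N/n$, and $n=N^{\gamma+o(1)}$, so (16) follows.

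To bound the targets, put $\alpha_*=1$ if $\tau_2\ge\gamma\tau_1$. Otherwise put
$$\alpha_*=\sqrt{\frac{(1-\gamma)\tau_2}{\gamma(\tau_1-\tau_2)}}<1.$$
In both cases, substitution shows that
$$(1-\alpha_*)\sqrt{(1-\gamma)(\tau_1-\tau_2)}+\sqrt{\tau_2+\alpha_*^2(\tau_1-\tau_2)}=G_\gamma(\tau_1,\tau_2).\tag{18}$$
By Bernstein's inequality and a union bound, for all $v$, all $u\in\mathcal U$ and $\alpha\in\{0,\alpha_*\}$,
$$u^Tz_v+\alpha u^T(y_v-z_v)\le\sqrt{2\big(\tau_2+\alpha^2(\tau_1-\tau_2)\big)\log N}+\epsilon\bar r_n.\tag{19}$$

For $v\in\mathcal D$, use (19) with $\alpha=0$, together with $\sqrt{\tau_2}\le G_\gamma(\tau_1,\tau_2)$. For $v\notin\mathcal D$, we have $u^T(y_v-z_v)\le\phi+3\epsilon\bar r_n$. Add $1-\alpha_*$ times this inequality to (19) with $\alpha=\alpha_*$, and use (18). In either event, (14) and (15) give $u^T(W_v-X_v)\le(\sigma+8\epsilon)\bar r_n$. Thus
$$\max_v\|W_v-X_v\|\le(1+\epsilon)(\sigma+8\epsilon)\bar r_n.\tag{20}$$

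### E.4 Completing the anchor set

Read rows $k+1,\dots,2k$. In case (iii), this brings the total to exactly $\lfloor\kappa n\rfloor$ rows. Put $b_v=\hat H_{1,v}(W_v-Y_v)$. By (16), $\sum_v\|b_v\|^2=o_P(k^2)$. Lemma 6 holds for all $b$ simultaneously, so it applies to this data-dependent choice.

Let $\hat\psi_{jv}$ be $\psi_{jv}$ computed with $Z$ in place of $X$, so that $\|\hat\psi_{jv}-\psi_{jv}\|\le C\zeta$. Using linear programming, choose $x\in[0,1]^k$ to minimize the largest absolute coordinate of the vectors
$$\sum_j\big(x_j\hat\psi_{jv}+(1-x_j)\hat\psi_{k+j,v}\big)-b_v,\qquad v\in[N].$$
By Lemma 6, the minimum is at most $C\sqrt{k\log(N/k)}+Ck\zeta$. Working in the pilot coordinates changes such bounds by a factor of at most $\sqrt d$.

Round $x$ to $x'$ using Theorem 5. Let $T$ contain $j$ if $x'_j=1$ and $k+j$ otherwise. Since $\log(N/k)\le2L$ for large $N$,
$$\max_v\|\xi_{T,v}-b_v\|\le Cn(\sqrt\delta\,r_n+\delta\zeta).\tag{21}$$
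The rule outputs $\hat S=S_1\cup T$, which has exactly $n$ elements. Every step takes polynomial time. In particular, the fits and the plug-in criterion are optimizations in fixed dimension, for which accuracy $1/N$ suffices.

It remains to analyze the extension built from the ASE of $A_{\hat S}$. The set $\hat S$ lies in a deterministic set of at most $Cn$ vertices. Applying (3) to that set and passing to a principal submatrix gives $\|A_{\hat S}-X_{\hat S}X_{\hat S}^T\|\le C\sqrt n$. By Lemma 1, after one rotation the ASE has root mean squared error at most $Cn^{-1/2}$.

By (13), $|\hat S\,\triangle\,S_1^\circ|\le2\delta n$. Hence
$$\|H_{\hat S,v}-H_{1,v}\|+\|\Xi_{\hat S,v}\|\le C\delta n,$$
and $\|\xi_{\hat S,v}\|\le C\delta n$ for the LS weight. The rows of the ASE are their own LS fits, so Lemma 2 shows that each is within $C\delta$ of its latent position. For small $\delta$, this verifies the uniform condition on the coordinates in the ML part of Lemma 2.

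Next, $\|(\hat H_{1,v}-H_{1,v})(W_v-Y_v)\|\le Cn\bar r_n^{\,2}=o(nr_n)$. Combining this with (13), (15) and (21) gives
$$\|\xi_{\hat S,v}-H_{1,v}(W_v-X_v)\|\le Cn(\sqrt\delta\,r_n+\delta\zeta).$$
In particular, $\|\xi_{\hat S,v}\|\le Cn\bar r_n$. Lemma 2 and (1) now give
$$\operatorname{err}_\bullet(\hat S)\le(1+C\delta)\max_v\|W_v-X_v\|+C(\sqrt\delta\,r_n+\delta\zeta).$$
Insert (17) or (20), and choose $\delta$ small in terms of $\epsilon$. Since $\epsilon$ is arbitrary, this proves the upper bounds in Theorems 1, 2 and 3, and in Theorem 4 for $\kappa>1$.

For Theorem 4 with $\kappa=1$, carry out Sections E.1 and E.2 as in case (ii) with the ML criterion, and output $\hat S=S_1\cup[k]$. This reads exactly $n$ rows. By (14), Bernstein's inequality and a union bound over vertices and a net of directions, $\max_v\|y_v\|\le(\sigma_{\rm ML}+5\epsilon)\bar r_n$. Hoeffding's inequality gives $\max_v\|\xi_{[k],v}\|\le Cn\sqrt\delta\,\bar r_n$. The preceding analysis of $\hat S$, with $T=[k]$, $W=Y$ and this bound in place of (21), gives
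$$\operatorname{err}_{\rm ML}(\hat S)\le(\sigma_{\rm ML}+5\epsilon+C\sqrt\delta)\,\bar r_n.$$
As $\sigma(1,\gamma)=\sigma_{\rm ML}$, the proof is complete. ∎
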